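# From Gap to Progress: A One-Chain Convergence Proof for AI Agent Collaboration

Claude

*Autonomous unpublished manuscript*

## Abstract

Ilin and Richtárik (2026) proved that agents who search corrected local objectives, and merge their verified proposals by color, converge linearly up to an error floor. We give a shorter proof. One chain of five inequalities, one per hypothesis, leads from the current gap to the progress of the next epoch. It shows directly that the excess of the gap over the floor contracts, so no error term has to be carried between epochs and summed. We obtain the same rate under the same assumptions. Our floor is never larger, can be smaller by an arbitrary factor, and is attained by an example.

## 1 Introduction

Suppose that several agents share a solution and each may edit one part of it. An agent sees the effect of its edits only approximately, and its search finds only some of the improvement that it could see. A coordinator tests the proposed edits and keeps a compatible group. How close to the optimum does such a team get, and how fast?

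The main theorem of Ilin and Richtárik (2026, Theorem 2) answers this question. Their proof first establishes a lemma on the gain of one agent. It then combines the lemma with a merge inequality and an error bound to get a recurrence with an additive error. Finally, it sums the errors of all epochs as a geometric series, from which the floor emerges.

We start at the other end and ask how large the gap can be, given the progress that the team is about to make. The answer has the form

$$
\text{gap}\;\le\;\text{floor}+\frac{\text{expected progress}}{\text{rate}},
$$

which already says that the gap minus the floor contracts.

**Contributions.**

1. We prove the full theorem with one chain of inequalities and no outside result (Theorem 1).
2. The chain gives a sharper floor, in which each agent's errors are weighed only against its own search quality.
3. We show that this floor cannot be lowered and that none of the five hypotheses in the chain can be dropped (Section 5). The convergence proof does not rely on that section.

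### 1.1 Notation

We keep the symbols of Ilin and Richtárik, but omit the current solution and the search horizon as arguments. Sums over $b$ run over all agents unless stated otherwise.

## 2 Related work

**Verified merging.** The model, protocol and assumptions below are due to Ilin and Richtárik (2026), as is the merge inequality (7), which we reprove. Theirs is the only earlier proof of the theorem that we know. Li, Demidovich and Richtárik (2026, Theorem 5) prove geometric convergence for a merge based on fractional colorings. They assume that expected gains are a fixed fraction of the true block improvements, so their result has neither correction errors nor a floor.

**Inexact block descent.** Local solvers that capture a fraction of the available improvement appear in CoCoA (Jaggi et al., 2014), whose rate has the same three-factor form. Tappenden et al. (2016) allow both additive and multiplicative errors. They also shift a recurrence to remove its constant term, a standard device that we use too.

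**Bounding the gap by progress.** The direction of our chain is borrowed from the analysis of greedy submodular maximization by Nemhauser, Wolsey and Fisher (1978). There the gap is at most a sum of marginal gains, and hence at most a multiple of the next greedy gain. Roughgarden (2015) reasons similarly about best-response dynamics. Our addition is to carry the correction errors along such a chain, where they add up to the exact floor.

## 3 Model and protocol

### 3.1 Task and corrected objectives

A loss $F$ is defined on a product $\mathcal X_1\times\dots\times\mathcal X_m$ of nonempty finite sets, and agent $b$ controls block $x_b$. The *gap* is $\Delta(x):=F(x)-\min F$. At the current solution $x$, called the *base*, replacing block $b$ by $u$ changes the loss by

$$
f_b(u):=F(x_{-b},u)-F(x).
$$

The agent has a local objective $L_b$ and a correction $\widehat R_b$, and it searches

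$$
\widehat f_b(u):=L_b(u)-L_b(x_b)+\widehat R_b(u).
$$

The exact correction $R_b$ is the one for which $\widehat f_b=f_b$. The correction error $\widehat R_b-R_b$ therefore equals $\widehat f_b-f_b$.

### 3.2 Factors and colors

The loss is a sum of factors, $F(x)=\sum_a\ell_a(x_{N(a)})$, where $\ell_a$ reads only the blocks in $N(a)$. The blocks are split into color classes $\mathcal C_1,\dots,\mathcal C_\kappa$. The coloring is *proper*: no factor reads two blocks of the same color.

### 3.3 Search, verification and merging

An epoch turns the base $x=x^k$ into $x^+=x^{k+1}$ as follows.

1. The corrections are updated and then held fixed. Each agent searches $\widehat f_b$ for $H\ge1$ steps, starting from $x_b$, and returns a possibly random proposal $U_b$.
2. The verifier computes the gains $g_b:=\max\{0,-f_b(U_b)\}$.
3. The coordinator picks a color with the largest total gain and installs those of its proposals that have $g_b>0$.

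## 4 Convergence and the error floor

Write $\mathbb E_k$ for expectation conditional on everything fixed before the searches of epoch $k$, including the base and the corrections. The following conditions hold in every epoch, with constants that do not depend on the epoch.

**Assumption 1 (Correction accuracy).** We have $\widehat f_b(x_b)=0$, and for some minimizer $u_b^*$ of $f_b$,

$$
|\widehat f_b(u_b^*)-f_b(u_b^*)|\le\delta_b^*, \tag{1}
$$

$$
\mathbb E_k|\widehat f_b(U_b)-f_b(U_b)|\le\delta_b^U. \tag{2}
$$

**Assumption 2 (Local contraction).** For some $\rho_b\in(0,1)$ and $q_b:=1-(1-\rho_b)^H$,

$$
\mathbb E_k\widehat f_b(U_b)\le q_b\,\widehat f_b(u)\qquad\text{for all }u\in\mathcal X_b. \tag{3}
$$

This is the original condition $\mathbb E_k[\widehat f_b(U_b)-\min\widehat f_b]\le(1-\rho_b)^H(0-\min\widehat f_b)$ with the minimum moved to the right.

**Assumption 3 (Block error bound).** For some $\mu\in(0,1]$,

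$$
\mu\Delta(x)\le-\sum_b f_b(u_b^*). \tag{4}
$$

**Theorem 1 (Convergence with a sharp floor).** *Suppose that the coloring is proper and Assumptions 1–3 hold. Put*

$$
q:=\min_bq_b,\qquad \alpha:=\frac{\mu q}{\kappa},\qquad
\theta:=\frac1\mu\sum_b\Bigl(\delta_b^*+\frac{\delta_b^U}{q_b}\Bigr). \tag{5}
$$

*For deterministic $x^0$ and all $K\ge0$,*

$$
\boxed{\;\mathbb E\Delta(x^K)\le(1-\alpha)^K\Delta(x^0)+\theta\bigl[1-(1-\alpha)^K\bigr].\;} \tag{6}
$$

*Proof.* Each factor reads at most one installed proposal, so the changes of the loss add. Thus $\Delta(x)-\Delta(x^+)$ is the largest of the $\kappa$ color totals, and

$$
\sum_bg_b\le\kappa\bigl(\Delta(x)-\Delta(x^+)\bigr). \tag{7}
$$

Now

$$
\begin{aligned}
\mu\Delta(x)
&\le-\sum_b f_b(u_b^*) &&\text{by (4)}\\
&\le\sum_b\bigl(\delta_b^*-\widehat f_b(u_b^*)\bigr) &&\text{by (1)}\\
&\le\sum_b\bigl(\delta_b^*-\mathbb E_k\widehat f_b(U_b)/q_b\bigr) &&\text{by (3)}\\
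&\le\mu\theta+\sum_b\mathbb E_kg_b/q_b &&\text{by (2) and }-f_b(U_b)\le g_b\\
&\le\mu\theta+\frac\kappa q\bigl(\Delta(x)-\mathbb E_k\Delta(x^+)\bigr) &&\text{by (7), as }g_b\ge0,\ q_b\ge q.
\end{aligned}
$$

Multiplied by $q/\kappa$, this says $\mathbb E_k\Delta(x^+)-\theta\le(1-\alpha)(\Delta(x)-\theta)$. Since $1-\alpha\ge0$, taking expectations and applying it $K$ times gives $\mathbb E\Delta(x^K)-\theta\le(1-\alpha)^K(\Delta(x^0)-\theta)$, which is (6). ∎

**The original theorem.** Ilin and Richtárik state (6) with $B/\alpha$ in place of $\theta$, where $B:=\kappa^{-1}\sum_b(q_b\delta_b^*+\delta_b^U)$. Their statement follows because

$$
\frac B\alpha=\frac1\mu\sum_b\frac{q_b}{q}\Bigl(\delta_b^*+\frac{\delta_b^U}{q_b}\Bigr)\ge\theta.
$$

For exact corrections we can take $\theta=0$, and the expected gap tends to zero geometrically.

**Why the order matters.** Both proofs must at some point replace each $q_b$ by the worst quality $q$. The original proof does so in the coefficient of the true block improvement, which inflates agent $b$'s share of the floor by $q_b/q$. The chain does so in its last line, after the errors have been set aside, so only the rate is affected. The two floors agree when all agents have the same quality, but their ratio is unbounded. For two agents with $q_1=\varepsilon\le\frac12$, $q_2=\frac12$, $\delta_2^*=1$ and no other error, $B/\alpha=1/(2\mu\varepsilon)$ while $\theta=1/\mu$.

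**Other merges.** Only the last line of the chain involves the coordinator. Any merge that satisfies (7) with a constant $\bar\kappa\ge1$ in place of $\kappa$ therefore obeys (6) with $\alpha=\mu q/\bar\kappa$ and the same $\theta$. This includes the result on realized colors of Ilin and Richtárik (2026, Corollary 3).

## 5 What cannot be removed

We first show that the chain loses nothing in the floor.

**Proposition 2 (The floor is attained).** *Fix any $\mu\in(0,1]$, $q_b\in(0,1)$ and $\delta_b^*,\delta_b^U\ge0$, and any coloring in which blocks 1 and 2 have different colors. There is an instance that satisfies the hypotheses of Theorem 1 with these constants and has $\Delta(x^K)=\theta$ for every $K$. If $\mu=1$, the coloring may be arbitrary.*

*Proof.* Let $t_b:=\delta_b^*+\delta_b^U/q_b$, so that $\sum_bt_b=\mu\theta$. Take $\mathcal X_b=\{0,1,2\}$, $L_b=0$, $x^0=(0,\dots,0)$ and

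$$
F(x)=\theta-\sum_bt_b\,\mathbf 1[x_b=2]-(1-\mu)\theta\,\mathbf 1[x_1=x_2=2].
$$

Only the last factor joins two blocks, and it is omitted when $\mu=1$, so the coloring is proper. The minimum is $F(2,\dots,2)=0$, so $\Delta(x^0)=\theta$. At $x^0$, choose the corrections so that the scores are as follows.

| $u$ | $0$ | $1$ | $2$ |
|---|---|---|---|
| $f_b(u)$ | $0$ | $0$ | $-t_b$ |
| $\widehat f_b(u)$ | $0$ | $-\delta_b^U$ | $-\delta_b^U/q_b$ |

Agent $b$ examines only candidate 1. It returns that candidate if $\delta_b^U>0$ and keeps 0 otherwise. In both cases $f_b(U_b)=0$ and $\widehat f_b(U_b)=-\delta_b^U=q_b\min\widehat f_b$, which gives (2) and (3). With $u_b^*=2$, both (1) and (4) are equalities. All gains are zero, so the base stays at $x^0$ and the epoch repeats. ∎

**Every hypothesis in the chain is needed.** Set $\mu=1$ and all error bounds to zero, so that (6) predicts convergence to the optimum. Each example below starts at the all-zero solution, violates exactly one of the five hypotheses, and keeps gap 1 forever.

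For the first three, take one block $\{0,1,2\}$ with losses $(1,1,0)$, so that $f=(0,0,-1)$.

- Without (1), let $\widehat f=(0,0,0)$ and $U=0$.
- Without (2), let $\widehat f=(0,-1,-1)$ and $U=1$.
- Without (3), let $\widehat f=f$ and $U=0$.

For the last two, take two binary blocks with exact corrections and exact search. They are variants of the trap and clash examples of Ilin and Richtárik (2026) and Li et al. (2026).

- Without (4), let $F=1-x_1x_2$ and use two colors. Neither agent can gain alone.
- Without a proper coloring, let $F=(x_1+x_2-1)^2$ and use one color. The base alternates between $(0,0)$ and $(1,1)$.

Any proof must therefore use all five hypotheses, and the chain spends one line on each.

## 6 Conclusions and limitations

The convergence of corrected local search comes down to one estimate: the gap exceeds $\theta$ by at most $1/\alpha$ times the expected progress of an epoch. Proving this estimate directly removes the separate per-agent lemma, the additive error in the recurrence and the geometric sum. It also identifies the exact worst-case floor.

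**Limitations.** The original proof is already short and elementary, so the saving is modest. It comes from the direction of the argument rather than from a new tool; in particular, lines two to four of the chain do the work of the original lemma. Proposition 2 concerns only the floor, and we do not claim that the rate $\alpha$ is optimal.
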